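\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Nonadaptive Output Regulation for Second-Order Nonlinear Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lu, Guay, Harry, Wang and Cooper on global nonadaptive output regulation of second-order nonlinear systems. The control law and the hypotheses are theirs: the input gain is positive, the uncertain data lie in known compact sets, the linear exosystem has simple imaginary eigenvalues, and the steady-state signals are polynomial with nonvanishing harmonics. The error of the velocity internal model is treated as a measurement error and is never differentiated. Stability then follows by checking the four entries of one max-type Lyapunov function, with no change of supply rates. The proof also gives exponential convergence at a rate set by the internal model matrices. If a locally Lipschitz controller is accepted in place of a smooth one, the harmonics may vanish. The Duffing system serves as an illustration.
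\end{abstract}

\section{Introduction}

In output regulation, a feedback law must make a plant follow references and reject disturbances that are produced by an exosystem \cite{isidori1990,huang2004}. When the plant is uncertain, the controller has to reproduce the required steady-state signals with an internal model \cite{francis1976}. The design then amounts to stabilizing the plant together with that model \cite{huangchen2004}.

Unknown exosystem frequencies can be handled by adapting the internal model \cite{nikiforov1998,serrani2001,liu2009}. An alternative is a fixed nonlinear internal model \cite{isidori2012}, in particular a generic one, which is a stable linear filter followed by a static nonlinear map \cite{marconi2007,marconi2008}. Explicit maps based on Hankel matrices appear in \cite{xu2018,wang2023}; see \cite{afri2017} for the related observer. Using two generic internal models, Lu, Guay, Harry, Wang and Cooper obtained a global regulator for second-order plants \cite[Theorem~1]{lu2025}. Their proof differentiates the output of the first model, splits the nonlinear terms into sums of one-variable bounds, and assembles a sum-type Lyapunov function by changing supply rates \cite{sontag1995}. The later analysis of output-feedback plants in \cite{wang2026} also differentiates the model output and changes supply rates.

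In this paper, we prove the theorem of \cite{lu2025} more directly. First, we use the true velocity error as a coordinate, although the controller only has an estimate of it. The estimation error then sits inside the damping term, where it only has to be too small to change a sign. Second, we use a maximum of four terms as the Lyapunov function. Whichever term is largest bounds the other coordinates, so no cross terms have to be split. Third, the whole design needs only three bounding functions, each fixed once and in order. The existence of the internal model maps is proved as well, so no result from the regulation or small-gain literature is invoked.

The underlying tools are known. Max-type Lyapunov functions come from small-gain theory \cite{jiang1996} and are closely related to vector control Lyapunov functions \cite{karafyllis2013}. Dominating a measurement error by nonlinear damping is an idea from gain assignment \cite{jiang1994,jiang1999,liu2012}. The controller and the two filter coordinates are taken from \cite{lu2025}. Our contribution is the short argument obtained by combining these ingredients. Because that argument needs only Lipschitz output maps, it also removes the nonvanishing condition on the harmonics, at the cost of smoothness of the controller.

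Section~\ref{sec:problem} states the problem and the hypotheses. Section~\ref{sec:main} contains the proof and two corollaries. Section~\ref{sec:duffing} treats the Duffing system, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\col(\cdot)$ for a stacked column, $\operatorname{Adj}$ for the adjugate and $\imath$ for the imaginary unit. The class $\mathcal G$ consists of the functions $\gamma(r)=r\ell(r)$, where $\ell:\R\to[1,\infty)$ is smooth, even, and nondecreasing on $[0,\infty)$. It contains the identity and is closed under composition. Its members are strictly increasing and satisfy
\begin{equation}\label{eq:G}
r\le\gamma(r)\le r\gamma'(r),\qquad r\ge0 .
\end{equation}

\section{Problem Formulation and Assumptions}\label{sec:problem}

The plant, the exosystem and the tracking error are
\begin{subequations}\label{eq:plant}
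\begin{align}
\dot x_1&=x_2, & \dot x_2&=f(x_1,x_2,v,w)+b(v,w)u,\\
\dot v&=S(\sigma)v, & e&=x_1-h(v,w).
\end{align}
\end{subequations}
Here $x=\col(x_1,x_2)\in\R^2$, $u\in\R$, $v\in\R^{n_v}$, and the vectors $w$ and $\sigma$ are unknown constants. The functions $f$, $b$, $h$ are sufficiently smooth ($C^2$ is enough), with $f(0,0,0,w)=0$ and $h(0,w)=0$. As is implicit in \cite{lu2025}, $S$ is continuous and $b>0$. Put $\mu=\col(v,w,\sigma)$.

\begin{prob}\label{prob}
Let $\mathbb V$, $\mathbb W$, $\mathbb S$ be given compact sets. Find a controller $u=\varphi(\vartheta,e,x)$, $\dot\vartheta=\phi(\vartheta,e,x)$, with $\varphi$ and $\phi$ smooth and zero at the origin, that has the following property. For all $\mu(0)\in\mathbb V\times\mathbb W\times\mathbb S$ and all $x(0)$, $\vartheta(0)$, the closed-loop solution is defined and bounded on $[0,\infty)$, and $e(t)\to0$.
\end{prob}

The state and input that keep $e\equiv0$ are
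\begin{gather*}
\mathbf x_1=h(v,w),\qquad \mathbf x_2=\frac{\partial h}{\partial v}S(\sigma)v,\\
\mathbf u=\frac1{b(v,w)}\Big(\frac{\partial\mathbf x_2}{\partial v}S(\sigma)v-f(\mathbf x_1,\mathbf x_2,v,w)\Big).
\end{gather*}
The signals to be reproduced are $\mathbf u_1=\mathbf x_2$ and $\mathbf u_2=\mathbf u$. The following three assumptions are those of \cite{lu2025}.

\begin{ass}\label{a1}
Each $S(\sigma)$, $\sigma\in\mathbb S$, has only simple eigenvalues, and they lie on the imaginary axis.
\end{ass}

\begin{ass}\label{a2}
Both $\mathbf u_1$ and $\mathbf u_2$ are polynomials in $v$ whose coefficients are functions of $(w,\sigma)$.
\end{ass}

Substituting the modal expansion of $v(t)$ into these polynomials gives
\begin{equation}\label{eq:harm}
\mathbf u_i(\mu(t))=\sum_{j=1}^{n_i}C_{i,j}\,\ee^{\imath\omega_{i,j}t},\qquad i=1,2,
\end{equation}
with fixed integers $n_i$. The coefficients depend on $\mu(0)$. For each $i$, the frequencies $\omega_{i,j}$ are real and distinct, and they may depend on $\sigma$.

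\begin{ass}\label{a3}
No $C_{i,j}$ vanishes at any point of $\mathbb V\times\mathbb W\times\mathbb S$.
\end{ass}

\begin{rem}\label{rem:zero}
The formulation in \cite{lu2025} also asks that $\mathbb V$ and $\mathbb W$ contain the origin. We do not impose this, since $v(0)=0$ makes every $C_{i,j}$ zero. Sets $\mathbb V$ that contain the origin are covered by Corollary~\ref{cor:lip}.
\end{rem}

By Assumption~\ref{a1} and compactness, the gaps between the eigenvalues $s_j$ of $S(\sigma)$ have a positive lower bound on $\mathbb S$. Hence
\[
\ee^{S(\sigma)t}=\sum_j\ee^{s_jt}\prod_{l\ne j}\frac{S(\sigma)-s_lI}{s_j-s_l}
\]
is bounded on $\mathbb S\times\R$. The closure $\mathbb D$ of the union of all admissible orbits $\{\mu(t):t\in\R\}$ is therefore compact and invariant. Let $b^*=\min_{\mathbb D}b>0$.

\section{Main Results}\label{sec:main}

\subsection{Internal model design}

For $i=1,2$, choose $m_i=\col(m_{i,1},\dots,m_{i,2n_i})$ so that $p_i(s)=s^{2n_i}+\sum_jm_{i,j}s^{j-1}$ is Hurwitz. Let $M_i$ be the companion matrix with ones on the superdiagonal and last row $-m_i^T$, and let $N_i=\col(0,\dots,0,1)$. The function
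\[
\theta_i(\mu)=\int_0^\infty\ee^{M_i\tau}N_i\,\mathbf u_i(\ee^{-S(\sigma)\tau}v,w,\sigma)\,d\tau
\]
is continuous on $\mathbb D$ by dominated convergence. Along $\mu(t)$ it is the only solution of
\begin{equation}\label{eq:theta}
\dot\theta_i=M_i\theta_i+N_i\mathbf u_i
\end{equation}
that is bounded on $\R$. We need maps $\chi_i:\R^{2n_i}\to\R$ such that, along every admissible orbit,
\begin{equation}\label{eq:chi}
\chi_i(\theta_i)=\mathbf u_i,\qquad\text{and}\qquad\chi_i(0)=0 .
\end{equation}
The next lemma is a condensed form of the Hankel construction in \cite{xu2018,wang2023}, with a cutoff as in \cite{lu2025}.

\begin{lem}\label{lem:chi}
Under Assumptions~\ref{a1}--\ref{a3}, there are smooth maps $\chi_1,\chi_2$ satisfying \eqref{eq:chi}.
\end{lem}

\begin{proof}
Drop the index $i$. Put $d_j(t)=C_j\ee^{\imath\omega_jt}/p(\imath\omega_j)$ and $y=\sum_jd_j$. Then $p(d/dt)y=\mathbf u$, so uniqueness of the bounded solution of \eqref{eq:theta} gives
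\begin{equation}\label{eq:jet}
\theta=\col(y,\dot y,\dots,y^{(2n-1)}),\qquad \mathbf u=m^T\theta+y^{(2n)} .
\end{equation}
For $\eta\in\R^{2n}$, let $\Theta(\eta)=[\eta_{j+l-1}]_{j,l=1}^n$ and $\eta^+=\col(\eta_{n+1},\dots,\eta_{2n})$. Let $W$ be the invertible Vandermonde matrix $W_{lj}=(\imath\omega_j)^{l-1}$, let $D=\operatorname{diag}(d_j)$, and let $a$ have entries $(\imath\omega_j)^n$. Then
\[
\Theta(\theta)=WDW^T,\qquad\theta^+=WDa,\qquad y^{(2n)}=a^TDa .
\]
By Assumption~\ref{a3}, $D$ is invertible, so $y^{(2n)}=(\theta^+)^T\Theta(\theta)^{-1}\theta^+$.

The number $|\det\Theta(\theta)|=|\det W|^2\prod_j|d_j|$ is positive and independent of $t$. It is continuous in $\mu(0)$ because $\theta$ is, so it has a lower bound $\epsilon>0$ on $\mathbb V\times\mathbb W\times\mathbb S$. Take a smooth $\psi:\R\to\R$ with $\psi(r)=1/r$ for $|r|\ge\epsilon$. Then
\[
\chi(\eta)=m^T\eta+\psi(\det\Theta(\eta))\,(\eta^+)^T\operatorname{Adj}[\Theta(\eta)]\,\eta^+
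\]
satisfies \eqref{eq:chi}.
\end{proof}

The control law of \cite{lu2025} is
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot\eta_1&=M_1\eta_1+N_1x_2,\qquad\dot\eta_2=M_2\eta_2+N_2u,\\
u&=-k_0k(\zeta)\zeta+\chi_2(\eta_2),\\
\zeta&=x_2-\chi_1(\eta_1)+\rho(e)e,
\end{align}
\end{subequations}
where $\rho$ and $k$ are smooth positive functions and $k_0>0$. From now on, $\chi_1$ and $\chi_2$ may be any locally Lipschitz maps satisfying \eqref{eq:chi}.

\subsection{Error dynamics}

Note that $\dot e=x_2-\mathbf x_2$. We use the coordinates $e$ and
\begin{equation}\label{eq:coord}
\begin{gathered}
\xi=\dot e+\rho(e)e,\qquad z_1=\eta_1-\theta_1-N_1e,\\
z_2=\eta_2-\theta_2-b^{-1}N_2\dot e .
\end{gathered}
\end{equation}
They differ from those of \cite{lu2025} only in that $\xi$ replaces $\zeta$. Put
\begin{align*}
\bar f&=f(\mathbf x_1+e,\mathbf x_2+\dot e,v,w)-f(\mathbf x_1,\mathbf x_2,v,w),\\
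\delta_1&=\chi_1(\theta_1+z_1+N_1e)-\chi_1(\theta_1),\\
\delta_2&=\chi_2(\theta_2+z_2+b^{-1}N_2\dot e)-\chi_2(\theta_2).
\end{align*}
By \eqref{eq:chi}, $\delta_i=\chi_i(\eta_i)-\mathbf u_i$. Also $\ddot e=\bar f+b(u-\mathbf u_2)$. Differentiating \eqref{eq:coord} and using \eqref{eq:theta}, we obtain
\begin{subequations}\label{eq:err}
\begin{align}
\dot z_1&=M_1z_1+M_1N_1e,\\
\dot e&=\xi-\rho(e)e,\label{eq:err-e}\\
\dot\xi&=q-bk_0k(\zeta)\zeta,\qquad\zeta=\xi-\delta_1,\\
\dot z_2&=M_2z_2+g,
\end{align}
\end{subequations}
where, with $\dot b=(\partial b/\partial v)S(\sigma)v$,
\begin{align*}
q&=\bar f+b\delta_2+\big(\rho(e)+\rho'(e)e\big)\dot e,\\
g&=\big(b^{-1}M_2N_2+b^{-2}\dot bN_2\big)\dot e-b^{-1}N_2\bar f .
\end{align*}
After $\dot e$ is eliminated by \eqref{eq:err-e}, the three perturbations are functions
\[
\delta_1(z_1,e,\mu),\qquad g(e,\xi,\mu),\qquad q(e,\xi,z_2,\mu).
\]
Each vanishes when its state arguments do, and is Lipschitz in them on bounded sets, uniformly in $\mu\in\mathbb D$. None involves $k$ or $k_0$, and $\delta_1$ does not involve $\rho$. The proof uses nothing else about them.

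\subsection{Nonadaptive robust output regulation}

We first fix norms for $z_1$ and $z_2$. Solve $P_iM_i+M_i^TP_i=-I$ and put $\lambda=1/(4\max_i\|P_i\|)$, so that $z^TP_iM_iz\le-2\lambda z^TP_iz$. This inequality is unaffected by multiplying $P_1$ by a positive number. Write $|z|=(z^TP_iz)^{1/2}$ for vectors in the space of $z_i$, and scale $P_1$ so that $|M_1N_1|\le\lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:filters}
\tfrac{d}{dt}|z_1|\le-2\lambda|z_1|+\lambda|e|,\qquad
\tfrac{d}{dt}|z_2|\le-2\lambda|z_2|+|g|
\end{equation}
whenever $z_1\neq0$ and $z_2\ne0$, respectively.

\begin{lem}\label{lem:bound}
Let $F(X,\mu)$ vanish at $X=0$ and be Lipschitz in $X$ on bounded sets, uniformly in $\mu\in\mathbb D$. Then, for any choice of norms, $|F(X,\mu)|\le\gamma(|X|)$ for some $\gamma\in\mathcal G$.
\end{lem}

\begin{proof}
Let $L(r)$ be the least uniform Lipschitz constant on $|X|\le r$. It is nondecreasing in $r$. Take a smooth probability density $\varpi$ supported in $[1,2]$, and put $\ell(r)=1+\int_0^\infty L(\tau)\varpi(\tau-r^2)\,d\tau$. Then $r\ell(r)$ is of class $\mathcal G$, and $\ell(r)\ge L(r^2+1)\ge L(r)$ for $r\ge0$.
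\end{proof}

The gains are chosen by applying Lemma~\ref{lem:bound} three times.

\emph{Step 1.} Take $\beta\in\mathcal G$ with
\begin{equation}\label{eq:beta}
2|\delta_1|\le\beta(\max\{|z_1|,|e|\}).
\end{equation}
Fix any smooth $\rho\ge\rho^*$, where $\rho^*(r)=\lambda+\beta(r)/r$. This determines $g$ and $q$.

\emph{Step 2.} Take $\alpha\in\mathcal G$ with
\begin{equation}\label{eq:alpha}
|g|\le\lambda\,\alpha(\max\{|e|,|\xi|\}).
\end{equation}

\emph{Step 3.} Take $\gamma\in\mathcal G$ with
\begin{equation}\label{eq:gamma}
|q|+\lambda|\xi|\le\gamma(|\xi|)\quad\text{if }|e|\le|\xi|\text{ and }|z_2|\le\alpha(|\xi|).
\end{equation}
For instance, bound the left side by $\gamma_0(\max\{|e|,|\xi|,|z_2|\})$ with $\gamma_0\in\mathcal G$, and let $\gamma=\gamma_0\circ\alpha$. Fix any smooth $k\ge\kappa$, where $\kappa(r)=\gamma(2r)/r$, and any $k_0\ge1/b^*$.

By the definition of $\mathcal G$, the functions $\rho^*$ and $\kappa$ are smooth, even and positive. Define
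\begin{equation}\label{eq:V}
V=\max\big\{\alpha(\beta(|z_1|)),\ \alpha(\beta(|e|)),\ \alpha(|\xi|),\ |z_2|\big\}.
\end{equation}

\begin{lem}\label{lem:V}
Let Assumption~\ref{a1} hold, let $\chi_1,\chi_2$ be locally Lipschitz and satisfy \eqref{eq:chi}, and choose the gains by Steps 1--3. Then $\dot V\le-\lambda V$ almost everywhere along each solution of \eqref{eq:err}.
\end{lem}

\begin{proof}
Along a solution, $V$ is locally Lipschitz in $t$. Consider a time $t>0$ at which it is differentiable. If $V=0$, then $V$ is at a minimum and $\dot V=0$. Otherwise, pick an entry of \eqref{eq:V} that attains the maximum. This entry is positive, hence differentiable, and its derivative equals $\dot V$ because it touches $V$ from below. The entry is a class $\mathcal G$ function of $|X|$, where $X$ is one of $z_1,e,\xi,z_2$. By \eqref{eq:G}, it suffices to show that $\frac{d}{dt}|X|\le-\lambda|X|$.

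\emph{Case $X=z_1$.} Here $|e|\le|z_1|$, and \eqref{eq:filters} gives the claim.

\emph{Case $X=e$.} Here $|\xi|\le\beta(|e|)$, so
\[
\tfrac{d}{dt}|e|\le\beta(|e|)-\rho(e)|e|\le-\lambda|e| .
\]

\emph{Case $X=z_2$.} Here $\alpha(\max\{|e|,|\xi|\})\le|z_2|$. Thus $|g|\le\lambda|z_2|$ by \eqref{eq:alpha}, and \eqref{eq:filters} gives the claim.

\emph{Case $X=\xi$.} Here $\beta(\max\{|z_1|,|e|\})\le|\xi|$ and $|z_2|\le\alpha(|\xi|)$. By \eqref{eq:beta}, $|\delta_1|\le|\xi|/2$. Hence $\zeta=\xi-\delta_1$ has the sign of $\xi$, and $|\xi|\le2|\zeta|$. Since also $|e|\le|\xi|$, \eqref{eq:gamma} gives $|q|+\lambda|\xi|\le\gamma(2|\zeta|)\le k(\zeta)|\zeta|$. Therefore
\begin{equation}\label{eq:xi}
\tfrac{d}{dt}|\xi|\le-\lambda|\xi|+(1-bk_0)k(\zeta)|\zeta| ,
\end{equation}
and the last term is nonpositive because $bk_0\ge1$.
\end{proof}

We now obtain Theorem~1 of \cite{lu2025}, together with a convergence rate.

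\begin{thm}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold. Then smooth maps $\chi_1,\chi_2$ satisfying \eqref{eq:chi} exist. For any such maps there is a smooth positive function $\rho^*$, and for each smooth $\rho\ge\rho^*$ there is a smooth positive function $\kappa$, such that \eqref{eq:ctrl} solves Problem~\ref{prob} for every smooth $k\ge\kappa$ and every $k_0\ge1/b^*$.

Moreover, the origin of \eqref{eq:err} is globally asymptotically stable, uniformly in $\mu(0)$, and $|e(t)|\le V(0)\ee^{-\lambda t}$, where $\lambda>0$ depends only on $M_1$ and $M_2$.
\end{thm}

\begin{proof}
The maps exist by Lemma~\ref{lem:chi}. Choose the gains by Steps 1--3. The controller is then smooth and vanishes at the origin. By Lemma~\ref{lem:V}, $V(t)\le V(0)\ee^{-\lambda t}$ as long as the solution exists. With $r=\max\{|z_1|,|e|,|\xi|,|z_2|\}$ we have $r\le V\le\alpha(\beta(r))$, so
\[
r(t)\le V(0)\ee^{-\lambda t}\le\alpha(\beta(r(0)))\,\ee^{-\lambda t}.
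\]
By \eqref{eq:coord} and compactness of $\mathbb D$, the states $x$, $\eta_1$, $\eta_2$ are bounded. The solution therefore exists for all $t\ge0$, and the displayed estimate gives the remaining claims.
\end{proof}

This completes the proof of the main theorem. The same four cases also yield the dynamic-gain version, \cite[Corollary~1]{lu2025}.

\begin{cor}\label{cor:gain}
In the setting of Theorem~\ref{thm}, Problem~\ref{prob} is still solved if $k_0$ is replaced by a state $\hat k$ with $\dot{\hat k}=k(\zeta)\zeta^2$ and arbitrary $\hat k(0)$.
\end{cor}

\begin{proof}
The gain $\hat k$ is nondecreasing. If it ever satisfies $\hat k\ge1/b^*$, the proof of Lemma~\ref{lem:V} applies from then on. In that case $V$ decays exponentially, and $\hat k$ is bounded because $|\zeta|\le2V$.

Otherwise $\hat k$ is bounded, and $1-b\hat k\le c$ for some $c>0$. Put $R=\alpha^{-1}(V)$. In the case $X=\xi$ we have $R=|\xi|\le2|\zeta|$ and can use \eqref{eq:xi}. The other three cases still give $\dot V\le-\lambda V$. By \eqref{eq:G}, in all cases,
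\[
R\dot R\le-\lambda R^2/\alpha'(R)+2c\,\dot{\hat k}\qquad\text{a.e.}
\]
Integration shows that $R$ is bounded, so the solution is global and bounded. Then $\frac{d}{dt}R^2\le-\varepsilon R^2+4c\,\dot{\hat k}$ for some $\varepsilon>0$. Since $\dot{\hat k}$ is integrable, $|e|\le R\to0$.
\end{proof}

Assumption~\ref{a3} was used only in Lemma~\ref{lem:chi}. Since Lemma~\ref{lem:V} never differentiates $\chi_i$, that assumption can be traded for smoothness. The construction below combines the uniqueness argument of Prony's method with McShane's extension formula \cite{mcshane1934}. Formulas of the latter type were used for internal models in \cite{marconi2008}.

\begin{cor}\label{cor:lip}
Under Assumptions~\ref{a1} and~\ref{a2} alone, there are globally Lipschitz maps $\chi_1,\chi_2$ satisfying \eqref{eq:chi}. With these maps, the conclusions of Theorem~\ref{thm} on the closed loop hold, except that the controller is only locally Lipschitz. The gain $\rho$ can be taken constant.
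\end{cor}

\begin{proof}
Drop the index $i$. The frequencies with nonzero coefficients in \eqref{eq:harm} are bounded by $\Omega=\deg(\mathbf u)\max_{\mathbb S}\|S(\sigma)\|$. Let $\mathcal Y$ be the set of real-valued sums $y(t)=\sum_{j=1}^nc_j\ee^{\imath\omega_jt}$ with all $\omega_j\in[-\Omega,\Omega]$, and put $Jy=\col(y(0),\dots,y^{(2n-1)}(0))$.

For $y,\tilde y\in\mathcal Y$, the difference $y-\tilde y$ is annihilated by $\prod_j(d/dt-\imath\omega_j)(d/dt-\imath\tilde\omega_j)$. This operator is monic of order $2n$, and the moduli of its coefficients sum to at most $L=(1+\Omega)^{2n}$. Hence
\[
|y^{(2n)}(0)-\tilde y^{(2n)}(0)|\le L\|Jy-J\tilde y\| .
\]
Define
\[
\chi(\eta)=m^T\eta+\inf_{y\in\mathcal Y}\big\{y^{(2n)}(0)+L\|\eta-Jy\|\big\}.
\]
At $\eta=J\tilde y$ the infimum equals $\tilde y^{(2n)}(0)$. As an infimum of $L$-Lipschitz functions that is finite at one point, it is $L$-Lipschitz. The set $\mathcal Y$ contains $0$ and is shift invariant, and \eqref{eq:jet} holds without Assumption~\ref{a3}. This proves \eqref{eq:chi}, so Lemma~\ref{lem:V} and the estimate in the proof of Theorem~\ref{thm} apply. In Step~1, $\beta$ can be linear, which makes $\rho^*$ constant.
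\end{proof}

\begin{rem}
The strict Lyapunov function \eqref{eq:V} is only locally Lipschitz, but it still gives the robustness emphasized in \cite{lu2025}. A continuous disturbance $d(t)$ added to $\dot x_2$ adds $d$ to $q$ and $-b^{-1}N_2d$ to $g$. Let $C=(2/\lambda)\max\{1,|N_2|/b^*\}$. The four cases then give $\dot V\le-\lambda V/2$ at almost every time at which $V\ge\alpha(C|d|)$. Thus the error system is input-to-state stable with respect to $d$.
\end{rem}

\begin{rem}
Both here and in \cite{lu2025}, the gain thresholds are specified through bounding functions that are shown to exist, and we make no numerical comparison between them. The order of selection does differ. In the proof of \cite[Lemma~2]{lu2025}, $\rho$ must dominate a function $\hat\beta_{2p}$ that comes from bounding a term which itself contains $\rho$. As written, that choice needs a further argument. In Steps 1--3, each choice depends only on earlier ones.
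\end{rem}

\section{Application to the Duffing System}\label{sec:duffing}

The example of \cite{lu2025} has $b=1$, $h=v_1$ and
\begin{gather*}
f=-c_1x_1-c_2x_1^3-c_3x_2+v_2,\\
\dot v_1=\sigma v_2,\qquad\dot v_2=-\sigma v_1,
\end{gather*}
with $c_j\in[-2,2]$, $\sigma\in[0.1,2]$ and $v(0)\in[-3,3]^2$. Its steady-state signals are
\[
\mathbf u_1=\sigma v_2,\qquad\mathbf u_2=(c_1-\sigma^2)v_1+(c_3\sigma-1)v_2+c_2v_1^3 .
\]
Their frequencies are $\{\pm\sigma\}$ and $\{\pm\sigma,\pm3\sigma\}$, so $n_1=2$ and $n_2=4$. Assumption~\ref{a3} fails where $v(0)=0$ or $c_2=0$, but Corollary~\ref{cor:lip} covers the whole parameter set.

Take the maps of that corollary and a constant $\rho\ge\rho^*$. Since
\[
\bar f=-c_1e-c_2(e^3+3v_1e^2+3v_1^2e)-c_3(\xi-\rho e)
\]
and $\chi_2$ is globally Lipschitz, \eqref{eq:alpha} and \eqref{eq:gamma} hold with $\alpha$ and $\gamma$ constant multiples of $r+r^3$. Consequently, for every sufficiently large $k_0$, the law
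\[
u=-k_0(1+\zeta^2)\zeta+\chi_2(\eta_2),\qquad\zeta=x_2-\chi_1(\eta_1)+\rho e
\]
keeps all states bounded and drives $e$ to zero exponentially from every initial state.

On this parameter set, no $\chi_1$ satisfying \eqref{eq:chi} is differentiable at the origin. Otherwise, scaling $v(0)$ to zero would give $\mathbf u_1=\chi_1'(0)\theta_1$. By \eqref{eq:jet}, one fixed monic quartic would then vanish at $\imath\sigma$ for all $\sigma\in[0.1,2]$, which is impossible. Thus the maps in Corollary~\ref{cor:lip} cannot in general be made smooth.

\section{Conclusion}\label{sec:conclusion}

The regulation theorem of \cite{lu2025} has been proved under its own assumptions from three bounds and one four-case estimate. The simplification comes from keeping the true velocity error as a coordinate and comparing the error variables through a maximum. The argument also gives an exponential rate, and it allows vanishing harmonics when a locally Lipschitz controller is acceptable.

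\end{document}
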